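# Limits of Unsupervised Ensemble Learning via Ising Model Approximation under a Quadratic Degree Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Many unsupervised ensemble methods rely on the joint laws of pairs or triples of classifiers. Zhang and Cai treat the true classifier as the hidden node of an Ising model, call its neighbors experts, and locate them through the best Ising approximation to the observed law. Their degree condition is that the hidden node has at least two more neighbors than any other node. We show that even a quadratic degree gap does not make this approximation sufficient. We construct models with $d$ experts in which every observed classifier has $O(\sqrt d)$ neighbors, both in the model and in its Kullback–Leibler approximation. The couplings are tuned, have both signs, and include some of order $\log d$. The construction yields arbitrarily many models with disjoint expert sets and exactly the same marginals on every three classifiers. Each has small Bayes error, and a number of instances independent of $d$ tells them apart. Yet, when there are enough of them, any prediction rule computed from those marginals is close to random guessing on average. Conversely, under Dobrushin's condition on the observed couplings, and with expert couplings bounded away from zero and infinity, a large constant ratio of degrees makes the approximation determine the experts.

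## 1 Introduction

Ensemble learning combines several classifiers into a more accurate one. In crowdsourcing, weak supervision and phenotyping from health records, this must be done without true labels, so reliability has to be inferred from the way the classifiers agree. The full table of their joint outputs is exponentially large. Much of the field therefore works with its two-way and three-way marginals, and it matters whether these retain the identity of the informative classifiers.

Dawid and Skene [7] studied classifiers that are independent given the true label. In that model, Parisi et al. [13] ranked the classifiers from their covariance, and Jaffe, Nadler and Kluger [10] estimated their accuracies from moments of order at most three. Jaffe et al. [9] extended the covariance approach to dependent groups. Zhang and Cai [19] allowed dependence through an Ising model with one hidden node. They replace the observed law by the closest Ising model and identify the experts from the clique they are expected to form there.

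Later work supports this picture under further assumptions. Varma et al. [15] adapted the sparse plus low-rank method of Chandrasekaran, Parrilo and Willsky [5] to binary sources. They assume that every source is adjacent to the label and that the graph has singleton separators. Their identifiability condition asks that the number of sources exceed the squared degree, times a factor involving ratios of covariances. Nussbaum and Giesen [12] treated conditionally Gaussian hidden variables, for which the observed law is exactly an Ising model. Using higher-order information, Bresler, Mossel and Sly [4] recovered hidden nodes in triangle-free graphs, and Stanghellini and Vantaggi [14] characterized local identifiability with one hidden binary variable.

The closest negative results that we know concern other obstacles. Varma et al. [15] give two graphs on two sources that no amount of data can separate; these violate the degree condition. Balasubramanian, Podkopaev and Kasiviswanathan [1] show that predictors assuming conditional independence can fail under Curie–Weiss dependence. Verzelen and Arias-Castro [16] hide a Gaussian mixture from second moments by adjusting the covariance among all relevant coordinates. In an ensemble, that adjustment would join the experts to each other, which the model of [19] forbids. To our knowledge, it has remained open whether low-order marginals determine the experts under the graph conditions of [19].

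In this paper, we show that they do not, even when the number of experts is of the order of the square of every observed degree. The marginals of our models agree exactly, so no sample size repairs the failure. Our examples have weak expert couplings and some strong couplings between classifiers. We also prove that a large constant ratio of degrees suffices when the observed couplings satisfy Dobrushin's condition and the expert couplings are of constant order.

Section 2 formulates the problem. Section 3 gives the construction, its consequences for pruning, and the positive result. Section 4 treats prediction. All proofs are in the Appendix.

## 2 Problem formulation

Let $f_0\in\{-1,+1\}$ be the true label and $f=(f_1,\dots,f_p)\in\{-1,+1\}^p$ the outputs of the classifiers. As in [19], their joint law is

$$P_\theta(f_0,f)\propto\exp\Big\{\theta_0f_0+\sum_{0\le s<t\le p}\theta_{st}f_sf_t\Big\}.\tag{2.1}$$

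We observe independent instances from the marginal law $\widetilde P_\theta$ of $f$. Nodes $s,t$ are adjacent if $\theta_{st}\ne0$. Write $\mathcal N_s$ for the neighborhood of $s$, $d_s=|\mathcal N_s|$, and $\Delta=\max_{s\ge1}d_s$. The nodes of $\mathcal N_0$ are the *experts*. The graph conditions of [19] are:

- **(G1)** Node $0$ is the only hidden node, and $d_0\ge\Delta+2$.
- **(G2)** Every path from a non-expert to node $0$ meets an expert. This follows from the definition of $\mathcal N_0$.
- **(G3)** No two experts are adjacent.

As in the illustrative example of [19], the graph may be disconnected.

The *Ising approximation* of a positive law $\widetilde P$ on $\{-1,+1\}^p$ is the minimizer of $D_{KL}(\widetilde P\,\|\,Q)$ over

$$Q(f)\propto\exp\Big\{\sum_{1\le s<t\le p}\tilde\theta_{st}f_sf_t\Big\}.\tag{2.2}$$

By standard exponential family theory [17, Chapter 3], it is the unique law of the form (2.2) with

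$$\mathbb E_Q[f_sf_t]=\mathbb E_{\widetilde P}[f_sf_t]\quad\text{for all }s,t,\tag{2.3}$$

and it depends continuously on these moments. By uniqueness, it inherits every permutation symmetry of $\widetilde P$.

We ask two questions.

1. Does the Ising approximation determine $\mathcal N_0$, perhaps after strengthening (G1)?
2. If it does not, does it still determine a useful prediction rule?

## 3 Pruning step

### 3.1 Ising model approximation to $\widetilde P_\theta$

For Gaussian variables, (G1) and (G3) settle the first question. Marginalizing node $0$ subtracts from the precision matrix a rank-one matrix supported on $\mathcal N_0\times\mathcal N_0$. The experts become a clique, and every other node keeps degree at most $d_0-2$. Hence $\mathcal N_0$ is the unique largest clique.

Theorem 3.1 and Proposition 1 of [19] assert the same pattern for the Ising approximation, with a closed formula for the couplings. That formula is not exact. For a star with three couplings equal to $a$ and $\theta_0=0$, it gives $\frac12\log\cosh2a$, whereas summing over $f_0$ gives $\frac14\log(2\cosh2a-1)$. One might still expect the clique to survive. We show that almost all of it can disappear.

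**The construction.** Fix an integer $R\ge1$ and put $\kappa=8(R+1)$. Let $N$ be a large multiple of $3$ and $k=\kappa N$. The classifiers form $N/3$ groups. Group $g$ contains three non-experts $u_{g,a}$, $a\in\mathbb Z_3$, called *anchors*. It also contains $k$ experts $x_{g,a,1},\dots,x_{g,a,k}$ for each anchor. Put

$$Y=\frac1{\sqrt N}\sum_{g,a}u_{g,a},\qquad U=\sum_{g,a}u_{g,a}u_{g,a+1}.$$

Let $P$ be the law proportional to

$$\exp\Big\{-\frac{1-v}{2v}Y^2+jU+\sum_{g,a,i}x_{g,a,i}\big[Wu_{g,a}+b(u_{g,a+1}-u_{g,a+2})+\vartheta f_0\big]\Big\}.\tag{3.1}$$

There are three free parameters: $\sigma\in[0,R]$, $r\in[\frac12,\frac32]$ and $j\in[-N^{-5},N^{-5}]$. The others are

$$v=\frac{1+\sigma}{R+1},\quad \mu=\sqrt{Rv},\quad W=4\log N,\quad \vartheta=\frac{\mu}{vk\sqrt N},\quad \tanh 2b=\tau:=\frac1{\sqrt{r\kappa v\mu^2}}.\tag{3.2}$$

Note that $\mu^2+v=1+\sigma$, $\frac12\le\mu^2\le R$, and $\frac2{3\kappa R}\le\tau^2\le\frac12$.

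**Lemma 3.1.** *For every $R$ there is $\eta>0$ with the following property. For all sufficiently large multiples $N$ of $3$, one can choose $(\sigma,r,j)$ with $\sigma\ge\eta$ so that every edge of the Ising approximation to the observed marginal of $P$ either lies within a group or joins two anchors.*

**Theorem 3.1.** *For every $\delta\in(0,\frac12)$ there is $C=C(\delta)$ such that, for infinitely many $d$, some model (2.1) satisfying (G1)–(G3) has $d_0=d$, $p\le2d$, $\theta_0=0$, and the following properties.*

*(a) $\Delta\le C\sqrt d$, and all couplings have absolute value at most $2\log d$.*

*(b) The Bayes classifier is the majority vote of the experts, and its error is at most $\delta$.*

*(c) The Ising approximation has maximum degree at most $C\sqrt d$.*

Thus $\tilde\theta_{st}$ is exactly zero for all but an $O(d^{-1/2})$ fraction of the pairs of experts. In particular, Proposition 1 of [19] fails.

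The mechanism is as follows. An expert almost always copies its anchor. Its rare disagreements depend on $f_0$ directly, and also on the product of the three anchors in its group. Under $P$, the variable $Y$ is close to a mixture of two Gaussians and has a negative fourth cumulant. Through the triple product, this cumulant enters the pairwise moments between groups. The opposite signs of the couplings $b$ and $-b$ let it cancel the direct effect of $f_0$. Symmetry reduces exact cancellation to three equations, which we solve by a topological argument.

### 3.2 Reconstruction of $\mathcal N_0$

The approximation in Theorem 3.1 is sparse enough to serve as a block of non-experts in a larger model. Low-order marginals then cannot tell which block contains the hidden node.

**Theorem 3.2.** *Let $\delta\in(0,\frac12)$ and $M\ge2$. There are $C=C(\delta)$ and $n_0=n_0(\delta,M)$ such that, for infinitely many $d$, there exist models $P^{(1)},\dots,P^{(M)}$ of the form (2.1) on the same $p\le2Md$ classifiers. Each satisfies (G1)–(G3), with $d_0=d$, $\Delta\le C\sqrt d$ and Bayes error at most $\delta$. Moreover:*

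*(a) Their expert sets are pairwise disjoint.*

*(b) Any three classifiers have the same joint law under all $M$ models. In particular, the models have the same Ising approximation.*

*(c) Given the list of models, $n_0$ unlabeled instances identify the true one with probability at least $1-\delta$.*

*(d) If $\widehat{\mathcal N}_0$ depends on $n$ instances only through the empirical tables of triples of classifiers, then*

$$\liminf_{n\to\infty}\ \max_{m\le M}P^{(m)}\big(\widehat{\mathcal N}_0\ne\mathcal N_0\big)>0.$$

By (a) and (b), any nonempty set computed from the exact Ising approximation has precision $|\widehat{\mathcal N}_0\cap\mathcal N_0|/|\widehat{\mathcal N}_0|\le1/M$ in one of the models. So the first question has a negative answer even if (G1) is replaced by $d_0\ge K\Delta^{2-\epsilon}$, for any fixed $K,\epsilon>0$. Part (c) shows that the information is present in the data and is lost in the approximation.

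**Remark 1.** Theorem 3.2 covers the Ising approximation, on which the analysis in [19] rests, and every method based on moments of order at most three. Nodewise logistic regression on the raw data, which [19] uses in its algorithm, also depends on higher moments and is not covered. The coupling bound of Theorem 3.1(a) is not claimed for the added blocks.

### 3.3 Reconstruction of $\mathcal N_0$ under weak dependence

Quantitative assumptions on the couplings restore identifiability.

**Theorem 3.3.** *Fix $0\le\lambda<1$ and $0<\theta_{\min}\le\theta_{\max}$. There is a constant $K$, depending only on these numbers, with the following property. Consider the models (2.1) with $d_0\ge1$ such that*

$$\sum_{t\ge1}|\theta_{st}|\le\lambda\ \ (s\ge1),\qquad \theta_{\min}\le|\theta_{0s}|\le\theta_{\max}\ \ (s\in\mathcal N_0),\qquad d_0\ge K\Delta.$$

*If two such models have the same Ising approximation, then their couplings between classifiers are equal, and their vectors $(\theta_{0s})_{s\ge1}$ agree up to a common sign. In particular, they have the same experts.*

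Condition (G3) is not needed here, and $\sum_s|\theta_{0s}|$ may be arbitrarily large. The models of Theorem 3.1 violate both the Dobrushin bound $\lambda<1$ and the fixed lower bound $\theta_{\min}$. We do not know whether a degree gap beyond the quadratic one suffices without such assumptions.

## 4 Predicting step

Failing to name the experts need not harm prediction, since other classifiers might substitute for them. In our examples prediction fails as well.

**Theorem 4.1.** *For every $\delta\in(0,\frac12)$ there is $M_0$ such that, for $M\ge M_0$ and $d$ sufficiently large, the models constructed for Theorem 3.2 satisfy*

$$\frac1M\sum_{m=1}^M\Big|P^{(m)}\big(\phi(f)\ne f_0\big)-\frac12\Big|\le\delta\qquad\text{for every }\phi:\{-1,+1\}^p\to\{-1,+1\}.$$

A learner given the exact three-way marginals returns the same rule in all $M$ models. Its error is therefore at least $\frac12-\delta$ in one of them, while the Bayes error is at most $\delta$. The rule may be nonlinear and may read all $p$ outputs of the test instance. The bound persists if an oracle afterwards chooses the better of $\phi$ and $-\phi$. By averaging, it also holds for randomized learners.

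## A Appendix

### A.1 Proof for Lemma 3.1

Throughout, $R$ is fixed and $N\to\infty$. Constants in $O(\cdot)$ depend only on $R$, and all error terms are uniform in the free parameters. Put $\varepsilon=e^{-2W}=N^{-8}$ and

$$S_g=\sum_au_{g,a},\qquad \chi_g=\prod_au_{g,a},\qquad X_g=\sum_{a,i}x_{g,a,i}.$$

Note that $\chi_gS_g$ is the sum of the three pair products of anchors in group $g$.

The law $P$ is invariant under flipping all spins, permuting the groups, shifting the index $a$ cyclically in any one group, and permuting the experts of any one anchor. Hence $\mathbb E_P[uu']$, for distinct anchors $u,u'$, takes one value $c_{\rm in}$ within groups and one value $c_{\rm out}$ between groups.

**Step 1: a Curie–Weiss limit.** We use the following form of a classical fact (see [8]). Let $u_1,\dots,u_N$ have law proportional to $\exp(\beta Y^2/2+hY)$, with $(\beta,h)$ in a compact subset of $(-\infty,1)\times\mathbb R$. Let $Y_\infty$ be Gaussian with mean $h/(1-\beta)$ and variance $1/(1-\beta)$. Then $Y$ converges to $Y_\infty$ in law and in every moment, uniformly in $(\beta,h)$, and for fixed $l$,

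$$N^{l/2}\,\mathbb E[u_1\cdots u_l]=\mathbb E\,\mathrm{He}_l(Y_\infty)+o(1),\tag{A.1}$$

where $\mathrm{He}_l$ is the monic Hermite polynomial.

Indeed, under the uniform law $Y$ is asymptotically standard normal, and

$$\mathbb E\,e^{cY^2/2}\le(1-c)^{-1/2}\qquad(0\le c<1).\tag{A.2}$$

This gives uniform integrability, and hence the first claim along every convergent sequence of parameters. For (A.1), let $E_l=N^{-l/2}\sum u_{i_1}\cdots u_{i_l}$, summed over ordered tuples of distinct indices. Then $E_0=1$, $E_1=Y$, and

$$E_{l+1}=YE_l-l\,\frac{N-l+1}{N}E_{l-1}.$$

So $E_l$ is a polynomial in $Y$ whose coefficients tend to those of $\mathrm{He}_l$. Exchangeability gives (A.1).

**Step 2: the anchors under $P$.** Write $y_{g,a}=b(u_{g,a+1}-u_{g,a+2})+\vartheta f_0$. Summing over one expert produces the factor

$$2\cosh(Wu_{g,a}+y_{g,a})=e^{W}e^{u_{g,a}y_{g,a}}\big(1+\varepsilon e^{-2u_{g,a}y_{g,a}}\big).$$

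We have $\sum_au_{g,a}(u_{g,a+1}-u_{g,a+2})=0$ and $Nk\varepsilon=O(N^{-6})$. Therefore

$$P(f_0,u)\propto\nu(f_0,u)\,e^{jU}\big(1+O(N^{-6})\big),\qquad \nu(f_0,u)\propto\exp\Big\{-\frac{1-v}{2v}Y^2+\frac\mu vf_0Y\Big\},\tag{A.3}$$

where $\nu$ is a probability law. Since $|U|\le N$,

$$P(f_0,u)=\nu(f_0,u)\big(1+O(N^{-4})\big).\tag{A.4}$$

Under $\nu$, given $f_0=1$, Step 1 applies with $Y_\infty$ of mean $\mu$ and variance $v$. Let $\nu_l=\mathbb E_\nu[f_0^{\,l}u_1\cdots u_l]$ for distinct anchors. Then $N^{l/2}\nu_l=H_l+o(1)$, where

$$\sum_lH_l\frac{z^l}{l!}=\exp\Big\{\mu z+(\sigma-\mu^2)\frac{z^2}2\Big\}.$$

In particular,

$$H_1=\mu,\quad H_2=\sigma,\quad H_3=3\mu\sigma-2\mu^3,\quad H_4=3\sigma^2-2\mu^4,\quad H_6=15\sigma^3-30\sigma\mu^4+16\mu^6.\tag{A.5}$$

Both $Nc_{\rm in}$ and $Nc_{\rm out}$ equal $\sigma+o(1)$.

We also need the sign of $c_{\rm in}-c_{\rm out}$. Let $\alpha=2/(N-1)$ and $T=U-\alpha\sum uu'$, where the sum runs over unordered pairs of anchors. Then $|T|\le2N$ and

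$$\mathbb E_PT=N(1-\alpha)(c_{\rm in}-c_{\rm out}).$$

Exchangeability gives $\mathbb E_\nu[T\mid Y]=0$. Since $U-T$ is a function of $Y$, we get $\mathbb E_\nu[TU]=\mathbb E_\nu T^2$. The coefficients of $T$ sum to zero at each anchor, and their squares sum to $N(1-\alpha)$. Grouping pairs of edges by their overlap gives

$$\mathbb E_\nu T^2=N(1-\alpha)(1-2\nu_2+\nu_4)=N(1+o(1)).$$

Expanding $e^{jU}$ in (A.3) now yields $\mathbb E_PT=j\,\mathbb E_\nu T^2+O(N^{-5})$. For large $N$, therefore,

$$c_{\rm in}-c_{\rm out}\ \text{ has the sign of } j\ \text{ when } j=\pm N^{-5}.\tag{A.6}$$

**Step 3: the experts under $P$.** Given $(f_0,u)$, the experts are independent, and each differs from its anchor with probability $O(\varepsilon)$. Dropping the group index,

$$\mathbb E_P[x_{a,i}-u_a\mid f_0,u]=-2\varepsilon u_ae^{-2u_ay_a}+O(\varepsilon^2).$$

With $\zeta=\tanh2\vartheta$, we have

$$e^{-2u_ay_a}=\cosh^2(2b)\cosh(2\vartheta)\,(1-\tau u_au_{a+1})(1+\tau u_au_{a+2})(1-\zeta u_af_0),$$

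$$\sum_au_a(1-\tau u_au_{a+1})(1+\tau u_au_{a+2})(1-\zeta u_af_0)=S-3\tau^2\chi-\zeta f_0(3-\tau^2\chi S).$$

Define two linear functions of the classifiers in group $g$:

$$Z_g=\frac{X_g-kS_g}{6k\varepsilon\sinh^2(2b)\cosh(2\vartheta)},\qquad \xi_g=Z_g-\frac{\mathbb E_P[Z_1S_1]}{\mathbb E_PS_1^2}\,S_g.$$

The number $|X_g-kS_g|$ is at most twice the number of disagreements in the group. Hence $\mathbb E_P|Z_g|=O(1)$, and the coefficient of $S_g$ in the definition of $\xi_g$ is $O(1)$. The preceding identities give

$$\mathbb E_P[\xi_g\mid f_0,u]=\chi_g-\rho S_g+\omega f_0\big(1-\tfrac13\tau^2\chi_gS_g\big)+O(\varepsilon)\tag{A.7}$$

for a number $\rho$, where $\omega=\zeta/\tau^2$. By (3.2), $N^{3/2}\omega=2r\mu^3+o(1)$. The relation $\mathbb E_P[\xi_gS_g]=0$ gives

$$\rho=\rho'+O(N^{-3/2}),\qquad \rho':=\frac{\mathbb E_P[\chi_gS_g]}{\mathbb E_PS_g^2}=\frac{c_{\rm in}}{1+2c_{\rm in}}.$$

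So $N\rho$ and $N\rho'$ both equal $\sigma+o(1)$.

Put $A_P=\frac13\mathbb E_P[\xi_1S_2]$ and $B_P=\mathbb E_P[\xi_1\xi_2]$. By (A.4), (A.7) and conditional independence,

$$A_P=\nu_4-3\rho\nu_2+\omega(\nu_1-\tau^2\nu_3)+O(N^{-4}),$$

$$\begin{aligned}B_P={}&\nu_6-6\rho\nu_4+9\rho^2\nu_2+2\omega\big[\nu_3-3\rho\nu_1-\tau^2(\nu_5-3\rho\nu_3)\big]\\&+\omega^2(1-2\tau^2\nu_2+\tau^4\nu_4)+O(N^{-4}).\end{aligned}$$

Substituting (A.5),

$$\begin{aligned}N^2A_P&=2(r-1)\mu^4+o(1),\\ N^3B_P&=6\sigma^3-18\sigma\mu^4+\big(12+4(r-1)^2\big)\mu^6+o(1).\end{aligned}\tag{A.8}$$

**Step 4: the parts of the approximation.** Let $Q_1$ be the Ising approximation to the marginal of $P$ on the $3k+3$ classifiers of one group. The function $\mathbb E_{Q_1}[\xi\mid u]$ of the three anchors is odd and cyclically invariant, so it is a combination of $S$ and $\chi$. It is orthogonal to $S$ by (2.3). Also by (2.3), $\chi S$ and $S^2$ have the same means under $Q_1$ as under $P$. Therefore

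$$\mathbb E_{Q_1}[\xi\mid u]=\gamma\,(\chi-\rho'S)\tag{A.9}$$

for a number $\gamma$ that is continuous in the parameters.

The probability that an expert differs from its anchor is determined by a pairwise moment, so it is $O(\varepsilon)$ under $Q_1$ too. Thus $\mathbb E_{Q_1}|\xi|=O(1)$. Since $|\chi-\rho'S|\ge\frac12$ for large $N$, we obtain $|\gamma|\le\Gamma$ for a constant $\Gamma=\Gamma(R)$.

Now fix $\eta\in(0,\frac16]$ so small that

$$\tfrac34\eta>64\eta^2+6\Gamma^2\eta^4,\tag{A.10}$$

and restrict the parameters to the box

$$\mathcal B=\{\eta\le\sigma\le R,\ \ |r-1|\le\eta,\ \ |j|\le N^{-5}\}.$$

Let $q(u)\propto\exp(\beta Y^2/2)$ be a law on all $N$ anchors, and write $q_l=\mathbb E_q[u_1\cdots u_l]$. As $\beta$ runs over $[0,\infty)$, the quantity $\mathbb E_qY^2=1+(N-1)q_2$ increases strictly from $1$ towards $N$. On $\mathcal B$ we have $0<c_{\rm out}<1$ for large $N$. So a unique $\beta>0$ gives $q_2=c_{\rm out}$, and it is continuous in the parameters. We use this $\beta$ from now on. Monotonicity and Step 1 give

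$$\beta=\frac\sigma{1+\sigma}+o(1),\qquad N^2q_4=3\sigma^2+o(1),\qquad N^3q_6=15\sigma^3+o(1).\tag{A.11}$$

Define

$$A_Q=\gamma(q_4-3\rho'q_2),\qquad B_Q=\gamma^2(q_6-6\rho'q_4+9\rho'^2q_2).$$

Then

$$N^2A_Q=o(1),\qquad N^3B_Q=6\gamma^2\sigma^3+o(1).\tag{A.12}$$

For a standard normal $G$ we have $e^{\beta Y^2/2}=\mathbb E_Ge^{\sqrt\beta GY}$. So under $q$ the anchors are conditionally independent with a common random mean $\mathfrak m$, and $q_l=\mathbb E\,\mathfrak m^l$. Applying Cauchy–Schwarz to $\mathfrak m$ and $\gamma(\mathfrak m^3-3\rho'\mathfrak m)$ gives

$$c_{\rm out}B_Q-A_Q^2\ge0.\tag{A.13}$$

**Step 5: solving three equations exactly.** Consider the continuous functions on $\mathcal B$

$$F_1=c_{\rm in}-c_{\rm out},\qquad F_2=A_P-A_Q,\qquad F_3=(c_{\rm out}B_P-A_P^2)-(c_{\rm out}B_Q-A_Q^2).$$

We use the Poincaré–Miranda theorem [11]. It states that three continuous functions on a three-dimensional box have a common zero if, for each $i$, the $i$th function is nonnegative on one face perpendicular to the $i$th coordinate and nonpositive on the opposite face. We check the faces for large $N$.

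- On $j=\pm N^{-5}$, $F_1$ has sign $\pm$ by (A.6).
- On $r=1\pm\eta$, (A.8) and (A.12) give $N^2F_2=\pm2\eta\mu^4+o(1)$.
- On $\sigma=R$, we have $v=1$ and the $Y^2$ term in (3.1) vanishes. The groups are then independent and identically distributed given $f_0$. By flip symmetry, the conditional means of $S_g$ and $\xi_g$ are multiples of $f_0$. Hence $c_{\rm out}B_P=A_P^2$, and $F_3\le0$ by (A.13).
- On $\sigma=\eta$, we have $\frac12\le\mu^2\le2$ and $18\eta\mu^4\le6\mu^6$. By (A.8) and (A.12),
$$N^4F_3\ge6\eta\mu^6-4\eta^2\mu^8-6\Gamma^2\eta^4+o(1)\ge\tfrac34\eta-64\eta^2-6\Gamma^2\eta^4+o(1),$$
which is positive by (A.10).

Choose a common zero. Since $c_{\rm out}>0$, at this point

$$c_{\rm in}=c_{\rm out},\qquad A_P=A_Q,\qquad B_P=B_Q.\tag{A.14}$$

**Step 6: assembling the approximation.** With $u_g$ and $x_g$ denoting the anchors and experts of group $g$, define

$$Q(u,x)=q(u)\prod_g\frac{Q_1(u_g,x_g)}{Q_1(u_g)}.\tag{A.15}$$

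An even function of three spins is a constant plus a combination of their pair products. This applies to $\log Q_1(u_g)$. Hence $Q$ has the form (2.2), and each of its edges lies within a group or joins two anchors. It remains to verify (2.3).

The marginals of $q$ and $Q_1$ on the three anchors of a group are both even. Their pair moments are $c_{\rm out}$ and $c_{\rm in}$ respectively, so they coincide by (A.14). Each group therefore has law $Q_1$ under $Q$, and (2.3) holds within groups.

Between groups, (A.9) and (A.15) give

$$\mathbb E_Q[S_1S_2]=9c_{\rm out},\qquad \mathbb E_Q[\xi_1S_2]=3A_Q,\qquad \mathbb E_Q[\xi_1\xi_2]=B_Q.$$

By (A.14), these equal the corresponding moments under $P$. Since $X_g$ is a fixed linear combination of $S_g$ and $\xi_g$, the means of $S_1S_2$, $X_1S_2$ and $X_1X_2$ agree under the two laws.

Both laws are invariant under permutations of the groups. Both are also invariant under the cyclic shifts and expert permutations of a single group, which act transitively on its anchors and on its experts. Every pair moment between groups thus equals one of these three means divided by its number of terms. So (2.3) holds for all pairs, and $Q$ is the Ising approximation. ∎

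### A.2 Proof for Theorem 3.1

Take $R=\lceil2\log(1/\delta)\rceil$ and the model of Lemma 3.1. It has $d=\kappa N^2$ experts, no two adjacent, and $p=d+N$. In both $P$ and $Q$, an observed node has degree at most

$$3k+N\le4\kappa N=4\sqrt{\kappa d}.$$

This gives (c), the degree bound in (a), and (G1) for large $N$. The largest coupling in absolute value is $W=4\log N\le2\log d$.

The posterior log-odds of $f_0$ equal $2\vartheta\sum_gX_g$, so the Bayes classifier is the majority vote of the experts, with ties broken arbitrarily. Its error is at most that of $\operatorname{sgn}Y$. By (A.4) and Step 1, the latter tends to

$$\Phi(-\mu/\sqrt v)=\Phi(-\sqrt R)\le\tfrac12e^{-R/2}\le\delta/2,$$

where $\Phi$ is the standard normal distribution function. ∎

### A.3 Proof for Theorem 3.2

Let $P$ and $Q$ be as in A.2. Take $M$ disjoint blocks, each a copy of the set of observed nodes of $P$. Under $P^{(m)}$, let $f_0$ and block $m$ have joint law $P$, and let the other blocks be independent with law $Q$. The degree bounds, (G1)–(G3), the Bayes error and (a) follow from Theorem 3.1.

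(b) Every $P^{(m)}$ is invariant under the global flip, so its moments of orders one and three vanish. Pair moments agree within blocks by (2.3) and vanish between blocks. These moments determine the law of any three classifiers.

(c) By Step 1, (A.4) and (A.11),

$$\mathbb E_PY^4=3(1+\sigma)^2-2\mu^4+o(1),\qquad \mathbb E_QY^4=3(1+\sigma)^2+o(1).$$

Here $2\mu^4\ge\frac12$, and the eighth moments are bounded in terms of $R$. Select the block with the smallest empirical mean of $Y^4$. By Chebyshev's inequality and a union bound, the error probability with $n$ instances is $O(M/n)$.

(d) Fix $d$. Let $V(f)\in\mathbb Z^D$ list all products of one, two or three distinct classifiers. The empirical tables are a function of the sum $V_n$ of $V$ over the $n$ instances. Under all the models, $V$ has the same support and the same mean $\bar V$. Its covariance matrices are nonsingular, because the laws are positive and distinct monomials are linearly independent.

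Let $\Lambda$ be the lattice generated by differences of support points. Let $\varphi_m$ be the centered Gaussian density with the covariance of $V$ under $P^{(m)}$. The lattice local limit theorem [3, §22] states that

$$n^{D/2}P^{(m)}(V_n=z)-\det(\Lambda)\,\varphi_m\Big(\frac{z-n\bar V}{\sqrt n}\Big)\to0$$

uniformly over $z\in nV(1,\dots,1)+\Lambda$. A Riemann sum gives

$$\liminf_{n\to\infty}\sum_z\min_{m=1,2}P^{(m)}(V_n=z)\ge\int_{\|y\|\le1}\min(\varphi_1,\varphi_2)\,dy>0.$$

The two expert sets differ, so the sum on the left is a lower bound for the sum of the two error probabilities. ∎

### A.4 Proof for Theorem 3.3

In this proof, $c$ and $C$ are positive constants depending only on $\lambda,\theta_{\min},\theta_{\max}$. We first record a variance bound. Bounds of this kind are known (see, e.g., [6]), and the Gaussian decomposition below is the Hubbard–Stratonovich transform as used in [2].

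**Lemma A.1.** *Let $\pi(f)\propto\exp(\frac12f^\top Jf+h^\top f)$ have mean $m$. Suppose $J$ is symmetric with zero diagonal and absolute row sums at most $\lambda$, and $\|h\|_\infty\le\theta_{\max}$. Then $cI\preceq\operatorname{Cov}_\pi(f)\preceq CI$. Moreover, for any vector $b$ and symmetric $D$ with zero diagonal,*

$$\operatorname{Var}_\pi\big(\tfrac12f^\top Df+b^\top f\big)\ge c\big(\|D\|_F^2+\|Dm+b\|^2\big).$$

*Proof.* The Dobrushin coefficients of $\pi$ are at most $|J_{st}|$. Theorem 2.1 of [18] therefore gives, for every function $\psi$,

$$(1-\lambda)\operatorname{Var}_\pi\psi\le\sum_s\mathbb E_\pi(\partial_s\psi)^2,\tag{A.16}$$

where $\partial_s\psi$ is half the difference between the values of $\psi$ at $f_s=1$ and $f_s=-1$. This implies $\operatorname{Cov}_\pi(f)\preceq CI$.

Given $f$, draw a Gaussian vector $y$ with mean $(J+I)f$ and covariance $J+I$. Given $y$, the spins are independent with variances $v_s=\operatorname{sech}^2(h_s+y_s)$. Each $y_s$ is within $2$ of a standard normal variable, so $\mathbb Ev_s\ge c$ and $\mathbb E[v_sv_t]\ge c$. Write $\psi=\frac12f^\top Df+b^\top f$. Orthogonality under a product law gives

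$$\operatorname{Var}(b^\top f\mid y)=\sum_sb_s^2v_s,\qquad \operatorname{Var}(\psi\mid y)\ge\sum_{s<t}D_{st}^2v_sv_t.$$

Hence $\operatorname{Cov}_\pi(f)\succeq cI$ and $\operatorname{Var}_\pi\psi\ge c\|D\|_F^2$.

Up to a constant, $\psi=\frac12(f-m)^\top D(f-m)+(Dm+b)^\top f$. By (A.16), the first term has variance at most $C\|D\|_F^2$. So $c\|Dm+b\|^2\le2\operatorname{Var}_\pi\psi+C\|D\|_F^2\le C\operatorname{Var}_\pi\psi$. ∎

Now let $\pi_0,\pi_1$ be the laws of $f$ given $f_0=1$ in the two models. They have the form in Lemma A.1, with parameters $(J_i,h_i)$ and means $m_i$, where $h_i$ lists the couplings to node $0$. Conditioning on $f_0=-1$ instead only flips $f$. So by (2.3), $\pi_0$ and $\pi_1$ have the same matrix $\mathbb E[ff^\top]$. Replacing $h_1$ by $-h_1$ if necessary, assume $m_0^\top m_1\ge0$. Put

$$\bar m=\tfrac12(m_0+m_1),\quad e=m_1-m_0,\quad D=J_1-J_0,\quad b=h_1-h_0.$$

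Let $\bar\Delta\ge1$ be the sum of the two values of $\Delta$, and assume $K\ge1$.

*The vector $\bar m$ is long.* The mean vanishes at zero field. Integrating its derivative along the fields $wh_i$, $0\le w\le1$, and using Lemma A.1 gives $h_i^\top m_i\ge c\|h_i\|^2$. Thus $\|m_i\|\ge c\|h_i\|$, and

$$\|\bar m\|^2\ge\tfrac14\big(\|m_0\|^2+\|m_1\|^2\big)\ge cK\bar\Delta.\tag{A.17}$$

Also, $\operatorname{Cov}_{\pi_0}(f)-\operatorname{Cov}_{\pi_1}(f)=\bar me^\top+e\bar m^\top$ has operator norm at least $\|\bar m\|\|e\|$. Therefore

$$\|\bar m\|\,\|e\|\le C.\tag{A.18}$$

*An upper bound on the divergence.* For $0\le w\le1$, let $\pi_w$ have parameters $(J_0+wD,h_0+wb)$ and mean $m_w$. Lemma A.1 applies to each $\pi_w$. With $\psi=\frac12f^\top Df+b^\top f$, put

$$\mathcal J=\int_0^1\operatorname{Var}_{\pi_w}\psi\,dw=\mathbb E_{\pi_1}\psi-\mathbb E_{\pi_0}\psi=b^\top e.$$

Each row of $D$ has at most $\bar\Delta$ nonzero entries, so $\|Dm_w\|^2\le\bar\Delta\|D\|_F^2$. Lemma A.1 then gives $\|b\|^2\le C\bar\Delta\operatorname{Var}_{\pi_w}\psi$ for every $w$, and so $\|b\|^2\le C\bar\Delta\mathcal J$. Since $\mathcal J\le\|b\|\|e\|$,

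$$\mathcal J\le C\bar\Delta\|e\|^2.\tag{A.19}$$

By (A.17)–(A.19), $\mathcal J\le C$. Since $\frac{d}{dw}m_w=\operatorname{Cov}_{\pi_w}(f,\psi)$, Cauchy–Schwarz gives $\|m_w-\bar m\|\le C\sqrt{\mathcal J}\le C$.

*A lower bound on the divergence.* Let $L_1=\bar m^\top(f-\bar m)$ and $L_2=e^\top(f-\bar m)$. The last bound and Lemma A.1 give $\mathbb E_{\pi_w}L_1^2\le C\|\bar m\|^2$ and $\mathbb E_{\pi_w}L_2^2\le C\|e\|^2$. Since

$$\partial_s(L_1L_2)=\bar m_sL_2+e_sL_1-2\bar m_se_sf_s,$$

inequality (A.16) yields $\operatorname{Var}_{\pi_w}(L_1L_2)\le C\|\bar m\|^2\|e\|^2$. The second moments under $\pi_0$ and $\pi_1$ agree, so

$$\begin{aligned}\|\bar m\|^2\|e\|^2+(\bar m^\top e)^2&=(\mathbb E_{\pi_0}-\mathbb E_{\pi_1})[L_1L_2]\\&=-\int_0^1\operatorname{Cov}_{\pi_w}(L_1L_2,\psi)\,dw\le C\|\bar m\|\|e\|\sqrt{\mathcal J}.\end{aligned}$$

Together with (A.19), this gives $\|\bar m\|^2\|e\|^2\le C\bar\Delta\|e\|^2$. For $K$ large enough, (A.17) forces $e=0$. Then $\mathcal J=0$, and Lemma A.1 gives $D=0$ and $b=0$. ∎

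### A.5 Proof for Theorem 4.1

We use the notation of A.1 and A.3. Define

$$h(u)=\frac{\nu(1,u)-\nu(-1,u)}{q(u)}.$$

This function is odd, so $\mathbb E_qh=0$. Bound the normalizing constant of $\nu$ by Jensen's inequality, using $(1-v)/v\le R$, and that of $q$ by (A.2). This gives

$$\nu(1,u)+\nu(-1,u)\le2^{-N}e^{R/2+\mu|Y|/v},\qquad q(u)\ge2^{-N}\sqrt{1-\beta}\,e^{\beta Y^2/2}.$$

By (A.11) and $\eta\le\sigma\le R$, the number $\beta$ stays in a compact subset of $(0,1)$ depending only on $R$. Hence $|h|\le C_R$ for a constant $C_R$.

Under each $P^{(m)}$, with probability $1-O(MN^{-6})$, every node $x_{g,a,i}$ in every block equals its anchor. On this event $\phi$ equals a function $\phi^*$ of the anchor vectors $u^{(1)},\dots,u^{(M)}$ of the blocks, and $\phi^*$ does not depend on $m$. By (A.4),

$$\mathbb E_{P^{(m)}}[f_0\phi]=\mathbb E_{q^{\otimes M}}\big[\phi^*h(u^{(m)})\big]+O(MN^{-4}).$$

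The functions $h(u^{(m)})$ are orthogonal under $q^{\otimes M}$ and have norm at most $C_R$. By Bessel's inequality, the squares of the $M$ main terms sum to at most $C_R^2$. Since $\mathbb E_{P^{(m)}}[f_0\phi]=1-2P^{(m)}(\phi\ne f_0)$, Cauchy–Schwarz gives

$$\frac1M\sum_{m=1}^M\Big|P^{(m)}(\phi\ne f_0)-\frac12\Big|\le\frac{C_R}{2\sqrt M}+O(MN^{-4}).$$

Take $M_0=\max\{2,\lceil C_R^2/\delta^2\rceil\}$, fix $M\ge M_0$, and let $N$ be large. ∎
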